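# The Shape of the Quantile Heteroskedasticity Curve and What It Identifies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song and Taamouti (2021) measure heteroskedasticity at a quantile level τ by a ratio of expected check losses. We study the unweighted population measure as a function of τ, in the location-scale model with independent, integrable volatility and noise. For noise with a continuous density that is positive on an interval and zero elsewhere, we give a necessary and sufficient condition for this curve to be U-shaped under every volatility law. The condition holds for all log-concave and Student noises. With unrestricted noise, every twice continuously differentiable nonnegative shape with a single, interior, nondegenerate zero is attained exactly at all small amplitudes. A curve with a single zero, together with the volatility law, determines the noise law up to scale. The curve alone says much less about volatility. A continuous curve with a single interior zero and maximum below one is compatible with arbitrarily dispersed volatility if and only if it is convex. When the noise has finite variance, the end values of the curve bound the coefficient of variation of the volatility, and the bound is sharp for the small smooth curves above.

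## 1 Introduction

A test for heteroskedasticity does not say how strong the heteroskedasticity is. Song and Taamouti (2021) address this with a number $H(\tau)$: the fraction of the expected check loss at level $\tau$ that is saved by conditioning on the covariates, once the conditional mean has been removed. It is a nonparametric relative of the goodness-of-fit criterion of Koenker and Machado (1999). Their theory concerns one level at a time, but their applications plot $H$ against $\tau$. For each of 30 return series, they find that the curve is high at both extremes.

We ask what can be learned from such a plot. In their model a single scale function drives every quantile, so the curve mixes two ingredients, the law of the volatility and the law of the noise. Is the U shape a fact about stocks, or is it forced by the model? Which other shapes can occur? Does a uniformly low curve imply that the volatility is nearly constant?

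The closest results come from the theory of stochastic orders. On either side of its zero, monotonicity of $H$ amounts to monotonicity of a ratio of expected shortfalls. This is the proportional shortfall order of Belzunce et al. (2012), whose centred form is the $\theta$-order of Papayiannis and Psarrakos (2025). The star order implies both. Combined with the work of Lewis and Thompson (1981) on dispersive distributions, this gives a U shape whenever $\log|\epsilon|$ has a log-concave density given each sign of the noise $\epsilon$. That condition is only sufficient, and it excludes even centred exponential noise. Hu, Chen and Yao (2006) treat an additive analogue. A related phenomenon in option pricing is the volatility smile of Renault and Touzi (1996).

For the inverse question, the nearest work we know is Assa, Lin and Wang (2024). They calibrate a single distribution to a different scale-free curve, explicitly when the curve is constant and numerically in general. Our curve compares an unknown law with its product by an independent factor. Neither of these two laws is given, so ordinary deconvolution does not apply. We know of no earlier existence or uniqueness theorem for this problem.

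We obtain three sets of results.

1. **Shape.** For noise with a regular density, we find the exact condition under which every volatility law produces a U shape (Theorem 1). With unrestricted noise, every smooth shape with one interior nondegenerate zero occurs at small amplitude (Theorem 2).
2. **Identification.** Given the volatility law, a curve with one zero determines the noise up to scale (Theorem 3). Among continuous curves with one interior zero and maximum below one, the curve alone bounds the dispersion of the volatility away from its maximum exactly when it is not convex (Theorems 4 and 5).
3. **Finite variance.** For small smooth curves and noise of finite variance, we find the exact supremum of the coefficient of variation of the volatility, and its infimum up to a constant factor (Theorem 6).

The main device is to read the definition of $H$ as a Bellman equation for the noise law, in which $1-H(\tau)$ is a state-dependent discount factor. A solution corresponds to a probability law only if it is concave. We find a class of concave functions that the equation preserves.

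Section 2 sets out the framework. Sections 3 and 4 treat shape and identification. Section 5 gives an illustration and Section 6 concludes. The assumptions and proofs are in the Appendix.

## 2 Framework

Consider the stationary model
$$Y_t=m(X_t)+\sigma(X_t)\epsilon_t ,$$
with $\epsilon_t$ independent of $X_t$. Write $S=\sigma(X_t)$ and $\epsilon=\epsilon_t$. The measure is unchanged when either factor is multiplied by a positive constant. We therefore call a *volatility* any positive random variable $S$ with $ES=1$. A *noise* is an integrable random variable $\epsilon$ with mean zero that is not almost surely zero. The two are always independent.

Let $\rho_\tau(u)=u(\tau-1\{u<0\})$. For a noise $Z$ with quantile function $Q_Z$, the minimal expected check loss is
$$L_Z(\tau)=\min_x E\rho_\tau(Z-x)=\int_\tau^1Q_Z(u)\,du ;\tag{1}$$
see Rockafellar and Uryasev (2002). We use the integral to define $L_Z$ on all of $[0,1]$. With weight function equal to one, the measure of Song and Taamouti is
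$$H_{S,\epsilon}(\tau)=1-\frac{E\rho_\tau(S\epsilon-SQ_\epsilon(\tau))}{E\rho_\tau(S\epsilon-Q_{S\epsilon}(\tau))}=1-\frac{L_\epsilon(\tau)}{L_{S\epsilon}(\tau)},\qquad 0<\tau<1.\tag{2}$$

Let $F$ be the distribution function of $\epsilon$. The curve vanishes at $\tau_0=F(0)$, where both losses equal $E\epsilon_+$. We call it *U-shaped* if it is nonincreasing on $(0,\tau_0]$ and nondecreasing on $[\tau_0,1)$.

We describe the dispersion of the volatility by two indices. The first is $\operatorname{sd}(S)$, the coefficient of variation of $\sigma(X_t)$. The second is the Atkinson (1970) index
$$A(S)=1-(E\sqrt S)^2\in[0,1),$$
which needs no second moment. It is zero exactly under homoskedasticity. It is close to one when an event of small probability carries almost all of $ES$.

The pairs $(S,\epsilon)$ constructed below also arise in time series. Suppose $\epsilon$ has a density, and put $\sigma(y)=Q_S(\Pr(|S\epsilon|\le|y|))$. Then $\sigma(S\epsilon)$ has the law of $S$, so the law of $S\epsilon$ is stationary for $Y_t=\sigma(Y_{t-1})\epsilon_t$.

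## 3 The shape of the curve

### 3.1 Given noise

Assumption C.1 requires the noise to have a density $f$ that is continuous and positive on an interval $(a,b)$ and zero elsewhere. Define
$$\kappa(x)=\frac{x^2f(x)}{\int_x^\infty yf(y)\,dy},\qquad a<x<b .$$
This is $x^2$ divided by the Stein kernel of the noise.

**Theorem 1** *Suppose $\epsilon$ satisfies Assumption C.1. The following are equivalent:*

*(a) $H_{S,\epsilon}$ is U-shaped for every volatility $S$;*

*(b) $H_{S,\epsilon}$ is U-shaped for every two-valued volatility $S$;*

*(c) $\kappa$ is nonincreasing on $(a,0)$ and nondecreasing on $(0,b)$.*

The proof treats the two sides separately. It therefore also characterizes, under C.1, the noises that are smaller in the $\theta$-order than all their scale mixtures.

**Corollary 1** *The conditions of Theorem 1 hold for every noise with a log-concave density, symmetric or not, and for Student's $t_\nu$ with $\nu>1$. They fail for the contaminated normal law $0.9\,N(0,1)+0.1\,N(0,9)$.*

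With normal or Student innovations, then, a curve that rises towards both extremes is no evidence that volatility behaves differently in the tails. Every volatility law gives a U shape.

### 3.2 Unrestricted noise

Assumption C.3 describes a *shape*: a nonnegative function $k\in C^2[0,1]$ with a single zero $\tau_0\in(0,1)$, at which $k''(\tau_0)>0$. A shape may be asymmetric and may have any number of local maxima.

We say that $S$ has *spread* $s$ if, up to an additive constant, $\log S$ is either $N(0,s^2)$ (the lognormal case) or uniform on $[0,s]$ (the log-uniform case).

**Theorem 2** *Suppose $k$ satisfies Assumption C.3. There is $\eta=\eta(k)\in(0,1)$ with the following property. Let $\log S$ have a density bounded by $M$, let $V=E[1/S]-1$, and let $\delta>0$. If*
$$\max\{\delta,\ M\delta,\ MV\}\le\eta,$$
*then there is a noise $\epsilon$ with a density such that $H_{S,\epsilon}=\delta k$ on $(0,1)$. In particular, for $\delta\le\eta^2$, this holds for every lognormal or log-uniform volatility with spread $s\in[\delta/\eta,\eta]$.*

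The curve is matched exactly. Moreover, a single volatility law, of spread $\eta$, produces the curves $\delta k$ for all $\delta\le\eta^2$ as the noise varies.

## 4 Identification

### 4.1 One factor known

If the noise law is known, (1) and (2) give the law of $S\epsilon$. The law of $S$ then follows by classical Mellin deconvolution. Indeed, $E(S\epsilon)_+^z=ES^z\,E\epsilon_+^z$ for $0<\operatorname{Re}z<1$, and the last factor is analytic with isolated zeros.

If only the volatility law is known, the unknown appears in both the numerator and the denominator of (2). It is nevertheless identified.

**Theorem 3** *Suppose that $H_{S,\epsilon}=H_{S,\epsilon'}$ and that this curve has exactly one zero in $(0,1)$. Then $\epsilon'$ has the law of $c\epsilon$ for some $c>0$. The zero is unique whenever $S$ is nonconstant and $\epsilon$ satisfies Assumption C.1.*

In particular, the noise in Theorem 2 is unique up to scale.

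### 4.2 Both factors unknown

Let $\Gamma(H)$ be the least area under a convex function lying above $H$:
$$\Gamma(H)=\inf\Big\{\int_0^1u(\tau)\,d\tau:\ u\text{ convex and }u\ge H\text{ on }(0,1)\Big\}.$$

**Theorem 4** *For every volatility and every noise, the curve $H=H_{S,\epsilon}$ satisfies*
$$\sup_\tau\ \min(\tau,1-\tau)H(\tau)\le\tfrac12E|S-1|\le\sqrt{A(S)}\tag{3}$$
*and*
$$A(S)\,\Gamma(H)\le\int_0^1H(\tau)\,d\tau .\tag{4}$$

By (3), a curve that is high at central levels certifies substantial heteroskedasticity. The upper bound on $A(S)$ in (4) is unchanged when $H$ is multiplied by a constant, so it depends only on the shape. It is vacuous when $H$ is convex. The next theorem shows that no other bound is available in that case. Its hypothesis, Assumption C.2, is that $H:[0,1]\to[0,1)$ is continuous and has a single zero, which is interior.

**Theorem 5** *Suppose $H$ satisfies Assumption C.2.*

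*(a) There are pairs $(S,\epsilon)$ with $H_{S,\epsilon}=H$ and $A(S)$ arbitrarily close to one if and only if $H$ is convex.*

*(b) Let $H$ be convex with Lipschitz constant $\Lambda$. If $\log S$ has a density bounded by $(1-\max H)/(4\Lambda)$, then there is a noise $\epsilon$, unique up to scale, with $H_{S,\epsilon}=H$. This noise has a density.*

Thus a convex Lipschitz curve, however low, is produced by every sufficiently diffuse volatility law. The intuition is that rare, very large noise values can dominate both losses in (2), and so hide the gain from knowing the scale.

In practice the curve is estimated on a compact set of levels. There, even boundedness of the noise does not remove the difficulty.

**Proposition 1** *Let $S$ be bounded away from zero and let $\mathcal T\subset(0,1)$ be compact. For every noise $\epsilon$ there is a bounded noise $\tilde\epsilon$ with $H_{S,\tilde\epsilon}=H_{S,\epsilon}$ on $\mathcal T$. It has a density if $\epsilon$ does.*

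Apply this to log-uniform volatilities. On $\mathcal T$, the curves of Theorems 2 and 5(b) are then attained with bounded noise and bounded volatility. In the second case $A(S)$ can still be arbitrarily close to one.

### 4.3 Noise with finite variance

Moment conditions become informative once the ends of the curve are known. Write $\|S\|_r=(ES^r)^{1/r}\in[1,\infty]$.

**Proposition 2** *Let $r>1$ and $h_r=1-1/\|S\|_r$. For every volatility and every noise:*

*(a) if $E\epsilon_+^r<\infty$, then $\limsup_{\tau\to1}H_{S,\epsilon}(\tau)\ge h_r$;*

*(b) if $\liminf_{\tau\to1}H_{S,\epsilon}(\tau)>h_r$, then $E\epsilon_+^r<\infty$.*

*The same statements hold for $\epsilon_-$ as $\tau\to0$.*

For regularly varying noise and lighter-tailed volatility, the limit of the curve can be computed from the lemma of Breiman (1965). Proposition 2 needs no regular variation, and in this respect resembles the moment formula of Lee (2004) for implied volatility.

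**Theorem 6** *Suppose $k$ satisfies Assumption C.3. Let $\mathcal V_\delta$ be the set of values of $\operatorname{sd}(S)$ over all pairs with $E\epsilon^2<\infty$ and $H_{S,\epsilon}=\delta k$. Put*
$$k_*=\min\{k(0),k(1)\},\qquad \bar v_\delta=\sqrt{(1-\delta k_*)^{-2}-1}.$$
*There are constants $c,C>0$, depending only on $k$, such that for all sufficiently small $\delta$,*
$$[C\delta,\ \bar v_\delta)\subset\mathcal V_\delta\subset[c\delta,\ \bar v_\delta].$$
*In particular, $\sup\mathcal V_\delta=\bar v_\delta$.*

Since $\bar v_\delta\sim\sqrt{2k_*\delta}$, the two ends of the identified set have different orders of magnitude. The sharp upper bound depends only on the lower of the two end values of the curve. Knowing the rest of the curve does not improve it.

## 5 An illustration

Take $H(\tau)=0.01\,(2\tau-1)^2$. At no level does conditioning save more than one percent of the check loss, which suggests negligible heteroskedasticity.

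Here $\Lambda=0.04$. By Theorem 5(b), this exact curve is produced by every lognormal volatility of spread $s\ge0.065$, each with its own noise. The coefficient of variation of $\sigma(X_t)$ can therefore be any number from $0.07$ upwards.

Now require finite noise variance. By Proposition 2, the coefficient of variation is then at most $\sqrt{0.99^{-2}-1}\approx0.1425$, and every value in $[0.07,0.142]$ remains possible.

Finally, suppose the curve is known only on $[0.01,0.99]$. By Proposition 1, arbitrarily large values are possible again, even with bounded noise.

## 6 Conclusion

We studied the heteroskedasticity measure as a curve. Its U shape is automatic for log-concave and Student noise, whereas other noises generate every small smooth curve with one interior nondegenerate zero. The height of the curve bounds the dispersion of the volatility from below. Upper bounds come from its non-convexity, or from its end values combined with a moment condition. Differences between the curves of two stocks or two groups therefore need not reflect differences in volatility, unless their noise laws agree.

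All of these results concern the unweighted population measure. We have not characterized the attainable non-convex curves of large amplitude, and the lower end of the set in Theorem 6 is determined only up to a constant factor.

## References

Assa, H., Lin, L. and Wang, R. (2024). Calibrating distribution models from PELVE. *North American Actuarial Journal* 28. arXiv:2204.08882.

Atkinson, A. B. (1970). On the measurement of inequality. *Journal of Economic Theory* 2.

Belzunce, F., Pinar, J. F., Ruiz, J. M. and Sordo, M. A. (2012). Comparison of risks based on the expected proportional shortfall. *Insurance: Mathematics and Economics* 51.

Blackwell, D. (1965). Discounted dynamic programming. *Annals of Mathematical Statistics* 36.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications* 10.

Hu, T., Chen, J. and Yao, J. (2006). Preservation of the location independent risk order under convolution. *Insurance: Mathematics and Economics* 38.

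Koenker, R. and Machado, J. A. F. (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association* 94.

Lee, R. W. (2004). The moment formula for implied volatility at extreme strikes. *Mathematical Finance* 14.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18.

Papayiannis, G. I. and Psarrakos, G. (2025). An actuarial index based on above the mean relationships between Value at Risk and Expected Shortfall. arXiv:2507.13562.

Renault, E. and Touzi, N. (1996). Option hedging and implied volatilities in a stochastic volatility model. *Mathematical Finance* 6.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

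Song, X. and Taamouti, A. (2021). A nonparametric measure of heteroskedasticity. *Journal of Statistical Planning and Inference* 212.

## A Appendix: Assumptions and proofs

### A.1 Technical assumptions

Each assumption is used only where it is cited.

**C.1.** The noise has a density $f$ that is continuous and positive on $(a,b)$ and zero elsewhere, where $-\infty\le a<0<b\le\infty$.

**C.2.** The function $H:[0,1]\to[0,1)$ is continuous. It has exactly one zero $\tau_0$, and $0<\tau_0<1$.

**C.3.** The function $k:[0,1]\to[0,\infty)$ is twice continuously differentiable. It has exactly one zero $\tau_0$, with $0<\tau_0<1$ and $k''(\tau_0)>0$.

### A.2 Proofs

Let $\mathcal L$ be the set of continuous concave functions on $[0,1]$ that vanish at both ends and are not identically zero. By (1), $L_\epsilon\in\mathcal L$ and $\max L_\epsilon=E\epsilon_+$. Conversely, each $\ell\in\mathcal L$ equals $L_\epsilon$ for $\epsilon=-\ell'(U)$, where $U$ is uniform on $(0,1)$. Also $H_{S,-\epsilon}(\tau)=H_{S,\epsilon}(1-\tau)$, so statements about lower quantiles follow from those about upper quantiles by reflection.

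Fix a volatility $S$. For a bounded Borel function $\ell$ on $[0,1]$, define
$$B\ell(\tau)=\sup\{E[S\ell(P)]:\ 0\le P\le1,\ EP=\tau\},$$
where $P$ ranges over Borel functions of $S$. The choice $P=\tau$ gives $B\ell\ge\ell$. The operator $B$ is monotone and commutes with the addition of constants. Hence, as in Blackwell (1965),
$$\|B\ell_1-B\ell_2\|_\infty\le\|\ell_1-\ell_2\|_\infty .\tag{5}$$

We need three lemmas. The first is a standard duality argument, the second bounds the curvature of $L_{S\epsilon}$ from below, and the third is the main construction.

**Lemma 1:** *For every noise, $BL_\epsilon=L_{S\epsilon}$, and the supremum is attained. Consequently, $H_{S,\epsilon}=H$ if and only if*
$$L_\epsilon=(1-H)\,BL_\epsilon .\tag{6}$$

**Proof of Lemma 1:** For $p\in[0,1]$ and real $x$,
$$E(\epsilon-x)_++(1-p)x-L_\epsilon(p)=\int_0^p(Q_\epsilon-x)_++\int_p^1(x-Q_\epsilon)_+\ \ge0,\tag{7}$$
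with equality if and only if $F(x-)\le p\le F(x)$.

Fix $\tau\in(0,1)$ and let $\xi=Q_{S\epsilon}(\tau)$. Apply (7) with $p=P$ and $x=\xi/S$, multiply by $S$ and take expectations. For every admissible $P$,
$$E[SL_\epsilon(P)]\le E(S\epsilon-\xi)_++(1-\tau)\xi=L_{S\epsilon}(\tau).\tag{8}$$
Equality holds if and only if $F((\xi/S)-)\le P\le F(\xi/S)$ almost surely. The expectations of these two bounds are $\Pr(S\epsilon<\xi)\le\tau$ and $\Pr(S\epsilon\le\xi)\ge\tau$. A suitable convex combination of the bounds is therefore admissible and gives equality. At $\tau\in\{0,1\}$ both sides vanish. ∎

**Lemma 2:** *Suppose $\log S$ has a density $\varphi$ with*
$$\varphi(z)\le M\quad\text{and}\quad\varphi(z)\le\alpha\Pr(\log S>z),\tag{9}$$
*where $\alpha=\infty$ means that the second bound is not imposed. Let $\xi=Q_{S\epsilon}$ for some noise $\epsilon$. Then, almost everywhere,*
$$\xi'(\tau)\ge\frac{\xi(\tau)}{\min\{M,\alpha(1-\tau)\}}\ \text{ where }\xi>0,\qquad \xi'(\tau)\ge\frac{|\xi(\tau)|}{\min\{M,\alpha\tau\}}\ \text{ where }\xi<0 .$$

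**Proof of Lemma 2:** Let $R(z)=\Pr(S\epsilon>e^z)$. This function is absolutely continuous, and almost everywhere
$$-R'(z)=E[\varphi(z-\log\epsilon);\,\epsilon>0]\le\min\{M,\alpha R(z)\}.$$
So $R$ is $M$-Lipschitz, and $\log R$ is $\alpha$-Lipschitz where $R>0$. By continuity, $R(\log\xi(\tau))=1-\tau$ whenever $\xi(\tau)>0$. For such $\tau$ and any $\tau'\in(\tau,1)$,
$$\log\xi(\tau')-\log\xi(\tau)\ge\max\Big\{\frac{\tau'-\tau}{M},\ \frac1\alpha\log\frac{1-\tau}{1-\tau'}\Big\}.$$
Divide by $\tau'-\tau$ and let $\tau'\downarrow\tau$. The second claim follows by reflection. ∎

**Lemma 3:** *Let $H$ satisfy C.2 and be either convex or twice continuously differentiable. Let $S$ satisfy (9). Put $\gamma=1/E[1/S]\in[0,1)$ and $\Delta=\tau-\tau_0$, and let*
$$J(\tau)=\min\{M,\alpha\tau\}\ \text{ for }\tau<\tau_0,\qquad J(\tau)=\min\{M,\alpha(1-\tau)\}\ \text{ for }\tau\ge\tau_0 .$$
*Suppose that for some $\lambda\in[0,1/2]$, almost everywhere,*
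$$\text{(i) } H\ge2\lambda(1-\gamma)\Delta^2,\qquad\text{(ii) } |H'|\le\frac{1-H}{4J},\qquad\text{(iii) } H''\ge-\lambda\gamma|\Delta|\,\frac{1-H}{4J}.$$
*Then there is a noise $\epsilon$ with a density such that $H_{S,\epsilon}=H$.*

**Proof of Lemma 3:** Define
$$\mathcal K=\{\ell\in\mathcal L:\ \ell(\tau_0)=1,\ \ell\le1-\lambda\Delta^2\},\qquad\Phi\ell=(1-H)B\ell .$$

*Step 1: $\Phi$ maps $\mathcal K$ into itself.* Let $\ell=L_\epsilon\in\mathcal K$ and $g=B\ell$. By Lemma 1, $g\in\mathcal L$ and $-g'=\xi:=Q_{S\epsilon}$ almost everywhere.

If $EP=\tau$, the Cauchy–Schwarz inequality gives $E[S(P-\tau_0)^2]\ge\gamma\Delta^2$. Hence
$$\ell\le g\le1-\lambda\gamma\Delta^2,\qquad g(\tau_0)=1 .$$
Since $\lambda\gamma\Delta^2\le1/2$, condition (i) yields
$$\Phi\ell\le(1-H)(1-\lambda\gamma\Delta^2)\le1-\lambda\gamma\Delta^2-H/2\le1-\lambda\Delta^2 .$$
Also, $\Phi\ell$ is continuous, vanishes at both ends and equals one at $\tau_0$.

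It remains to prove that $\Phi\ell$ is concave. Concavity of $g$ gives $1=g(\tau_0)\le g(\tau)+\xi(\tau)\Delta$, so $\xi\Delta\ge\lambda\gamma\Delta^2$. Thus $\xi\ge0$ to the right of $\tau_0$, $\xi\le0$ to its left, and
$$|\xi|\ge\lambda\gamma|\Delta| .\tag{10}$$
Because $\xi$ is nondecreasing, Lemma 2 gives the inequality of measures $d\xi\ge(|\xi|/J)\,d\tau$. Under either hypothesis on $H$, we also have $dH'\ge H''d\tau$.

The function $q=-(\Phi\ell)'=H'g+(1-H)\xi$ has locally bounded variation on $(0,1)$. Using $0\le g\le1$, then (ii), (iii) and (10), we obtain
$$\begin{aligned}dq&=g\,dH'-2H'\xi\,d\tau+(1-H)\,d\xi\\&\ge\frac{1-H}{J}\Big(-\frac{\lambda\gamma|\Delta|}4-\frac{|\xi|}2+|\xi|\Big)d\tau\ \ge\ \frac{(1-H)|\xi|}{4J}\,d\tau .\end{aligned}\tag{11}$$
So $q$ is nondecreasing, and $\Phi\ell\in\mathcal K$.

*Step 2: a fixed point.* Let $\ell_0$ be the piecewise linear function through $(0,0)$, $(\tau_0,1)$ and $(1,0)$. It lies below the nonnegative concave function $1-\lambda\Delta^2$, and it is the least element of $\mathcal K$.

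Since $\Phi$ is monotone, the iterates $\ell_n=\Phi^n\ell_0$ increase to a concave function $\ell$. This limit satisfies $0\le\ell\le1$, $\ell(\tau_0)=1$ and $\ell(0)=\ell(1)=0$. Monotone convergence and an exchange of two suprema give $B\ell=\sup_nB\ell_n$. Hence $\ell=(1-H)B\ell$.

*Step 3: continuity at the ends.* Let $0<\zeta<1-\tau_0$. Since $\ell$ is nonincreasing on $[\tau_0,1]$, every $P$ with mean $\tau$ satisfies
$$E[S\ell(P)]\le\ell(1-\zeta)+E[S;\,P<1-\zeta],\qquad\Pr(P<1-\zeta)\le(1-\tau)/\zeta .$$
As $S$ is integrable, $\limsup_{\tau\to1}B\ell(\tau)\le\ell(1-\zeta)$. Letting $\zeta\to0$ and using the fixed point equation gives $\ell(1-)\le(1-H(1))\,\ell(1-)$. Since $H(1)>0$, we get $\ell(1-)=0$. Likewise $\ell(0+)=0$.

Thus $\ell=L_\epsilon$ for a noise $\epsilon$, and $H_{S,\epsilon}=H$ by Lemma 1.

*Step 4: the density.* Away from $\tau_0$ we have $\ell\le1-H<1$. Hence $\Pr(\epsilon=0)=0$ and $F(0)=\tau_0$. It follows that $|Q_{S\epsilon}|$ is bounded away from zero on each compact interval in $(0,1)\setminus\{\tau_0\}$.

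At the fixed point, $q=Q_\epsilon$ almost everywhere. By (11), the difference quotients of $Q_\epsilon$ have a positive lower bound on each such interval. So $Q_\epsilon(U)$ has an absolutely continuous law. ∎

**Proof of Theorem 1:** Since $E\epsilon=0$, replacing $\epsilon$ by $-\epsilon$ replaces $\kappa(x)$ by $\kappa(-x)$. It therefore suffices to treat $\tau>\tau_0$.

Put $G=L_\epsilon/Q_\epsilon$ on $(\tau_0,1)$ and $G(1)=0$. This function is continuous on $(\tau_0,1]$. It differs by the term $1-\tau$ from the $\theta$-index of Papayiannis and Psarrakos (2025). From $L_\epsilon'=-Q_\epsilon$ and $Q_\epsilon'=1/f(Q_\epsilon)$, we get
$$G'(\tau)=-1-\frac1{\kappa(Q_\epsilon(\tau))}.$$
So $G$ is convex if and only if $\kappa$ is nondecreasing on $(0,b)$.

Let $\xi=Q_{S\epsilon}(\tau)>0$ and $P=F(\xi/S)\in(\tau_0,1]$. Then $EP=\tau$ and equality holds in (8). On $\{P<1\}$ we have $Q_\epsilon(P)=\xi/S$, and on $\{P=1\}$ both $L_\epsilon(P)$ and $G(P)$ vanish. Hence
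$$L_{S\epsilon}(\tau)=E[SL_\epsilon(P)]=\xi\,EG(P).$$
On the positive half-line, the distribution function of $S\epsilon$ is continuous, and it is strictly increasing until it reaches one. So $Q_{S\epsilon}$ is continuous on $(\tau_0,1)$, and we may differentiate $\log(1-H)=\log L_\epsilon-\log L_{S\epsilon}$. This gives
$$\frac{H'(\tau)}{1-H(\tau)}=\frac1{G(EP)}-\frac1{EG(P)} .\tag{12}$$
By Jensen's inequality, (c) implies (a). Clearly (a) implies (b).

Assume (b), and take distinct $u_1,u_2\in(\tau_0,1)$. Let $S$ take the values $c/Q_\epsilon(u_1)$ and $c/Q_\epsilon(u_2)$ with equal probabilities, where $c$ is chosen so that $ES=1$. At $\tau=(u_1+u_2)/2$ we have $\xi=c$, and $P$ takes the values $u_1$ and $u_2$. By (12), $G$ is midpoint convex. Being continuous, it is convex, which gives (c). ∎

**Proof of Corollary 1:** Let $f$ be log-concave. Choose $x_*\in[0,b]$ such that $f$ is nondecreasing on $(0,x_*)$ and nonincreasing on $(x_*,b)$.

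On the first interval the numerator of $\kappa$ increases and its denominator decreases. On the second, $\log f$ is concave and nonincreasing, so $\log f(e^z)$ is concave in $z$. Hence $f(ux)/f(x)$ is nonincreasing in $x$ there for each $u\ge1$, and so is
$$1/\kappa(x)=\int_1^\infty u\,\frac{f(ux)}{f(x)}\,du .$$
Continuity of $\kappa$ and reflection give (c).

For Student's law, $\int_x^\infty yf(y)\,dy=(\nu+x^2)f(x)/(\nu-1)$. So $\kappa(x)=(\nu-1)x^2/(\nu+x^2)$, which satisfies (c).

For the contaminated normal law,
$$\kappa(x)=x^2\,\frac{27e^{-4x^2/9}+1}{27e^{-4x^2/9}+9},$$
so $\kappa(2)>1.6>1.5>\kappa(3)$. ∎

**Proof of Theorem 2:** By C.3, there are constants $0<c_0\le1$ and $c_1,c_2\ge1$ with
$$k\ge c_0\Delta^2,\qquad|k'|\le c_1,\qquad k''\ge-c_2|\Delta| .$$
The last bound holds because $k''$ is positive near $\tau_0$. Put $\eta=\min\{1/(8c_1),\,c_0/(32c_2)\}$. We apply Lemma 3 with $H=\delta k$, $\alpha=\infty$ (so that $J=M$) and
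$$\lambda=\min\Big\{\frac12,\ \frac{c_0\delta}{2(1-\gamma)}\Big\}.$$

We have $H\le\delta c_1\le1/2$, so C.2 holds. Condition (i) holds by the choice of $\lambda$. Condition (ii) holds because $4M\delta c_1\le1/2$. For (iii) it suffices to show that $\lambda\gamma\ge8c_2M\delta$. There are two cases.

- If $\lambda=1/2$, then $1-\gamma\le c_0\delta\le1/2$. So $\lambda\gamma\ge1/4\ge8c_2\eta\ge8c_2M\delta$.
- Otherwise, since $V=(1-\gamma)/\gamma$ and $MV\le\eta$, we have $\lambda\gamma=c_0\delta/(2V)\ge c_0M\delta/(2\eta)\ge16c_2M\delta$.

This proves the first claim.

For lognormal volatility, $M=1/(s\sqrt{2\pi})$ and $V=e^{s^2}-1$. For log-uniform volatility, $M=1/s$ and $V=2(\cosh s-1)/s^2-1$. In both cases $M\le1/s$, and $MV\le s$ when $s\le1$. The second claim follows. ∎

**Proof of Theorem 3:** The common curve $H$ vanishes at $\Pr(\epsilon\le0)$ and at $\Pr(\epsilon'\le0)$. Both numbers therefore equal its unique zero $\tau_0$. Rescale the noises so that $L_\epsilon(\tau_0)=L_{\epsilon'}(\tau_0)=1$.

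The continuous function $D=L_\epsilon-L_{\epsilon'}$ vanishes at $0$, $\tau_0$ and $1$. Suppose it is not identically zero. Then $|D|$ attains its maximum at a point $\tau_1$ with $H(\tau_1)>0$. By (5) and (6),
$$\|D\|_\infty=|D(\tau_1)|\le(1-H(\tau_1))\,\|D\|_\infty,$$
a contradiction. So the rescaled noises have the same law.

For the last claim, $H(\tau)=0$ means that the constant $P=\tau$ gives equality in (8). Under C.1, this forces $\xi/S=Q_\epsilon(\tau)$ almost surely. If $S$ is nonconstant, then $Q_\epsilon(\tau)=0$, so $\tau=F(0)$. ∎

**Proof of Theorem 4:** Rescale so that $E\epsilon_+=1$, and write $\ell=L_\epsilon$ and $g=L_{S\epsilon}$. Both functions have maximum one. By concavity and Lemma 1, $\min(\tau,1-\tau)\le\ell\le g\le1$.

Let $P$ attain the supremum in Lemma 1. By Jensen's inequality,
$$g(\tau)=E\ell(P)+E[(S-1)\ell(P)]\le\ell(\tau)+\tfrac12E|S-1| .$$
Since $g-\ell=Hg$, the first inequality in (3) follows. The second follows from
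$$(E|S-1|)^2\le E(\sqrt S-1)^2\,E(\sqrt S+1)^2=4A(S).$$

We turn to (4). For a noise $Z$, put $N_Z(y)=\Pr(Z>y)$ for $y>0$ and $N_Z(y)=\Pr(Z<y)$ for $y<0$. With $p=\Pr(Z\le0)$, Fubini's theorem gives
$$\int_p^1\big(L_Z(p)-L_Z(\tau)\big)d\tau=\int_p^1(1-u)Q_Z(u)\,du=\frac12\int_0^\infty N_Z(y)^2dy .$$
Adding the analogous identity on $(0,p)$, we obtain $\int_0^1(\max L_Z-L_Z)=\frac12\|N_Z\|_{L^2(\mathbb R)}^2$.

Now $N_{S\epsilon}(y)=EN_\epsilon(y/S)$. Minkowski's integral inequality gives $\|N_{S\epsilon}\|_{L^2}\le E\sqrt S\,\|N_\epsilon\|_{L^2}$. Hence $\int(1-g)\le(1-A(S))\int(1-\ell)$, and therefore
$$A(S)\int_0^1(1-\ell)\le\int_0^1(g-\ell)\le\int_0^1H .$$
Finally, $1-\ell$ is convex and $1-\ell=1-(1-H)g\ge H$. So $\int(1-\ell)\ge\Gamma(H)$. ∎

**Proof of Theorem 5:** Suppose first that $H$ is convex, and take $\lambda=0$ in Lemma 3. Conditions (i) and (iii) then hold automatically. With $\alpha=\infty$, the density bound in (b) gives (ii). Lemma 3 and Theorem 3 prove (b).

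For a general convex $H$, let $S$ be proportional to $\exp(sU+W)$. Here $U$ is uniform on $(0,1)$ and $W$ is an independent exponential variable of rate 2. Then (9) holds with $M=1/s$ and $\alpha=2$. Convexity gives
$$(1-\tau)|H'(\tau)|\le H(1)-H(\tau)\ \text{ for }\tau>\tau_0,\qquad\tau|H'(\tau)|\le H(0)-H(\tau)\ \text{ for }\tau<\tau_0 .$$
The right-hand sides tend to zero at the respective ends. Hence $4J|H'|\le1-\max H$ outside a compact subinterval of $(0,1)$ that does not depend on $s$. On that subinterval $H'$ is bounded and $J\le1/s$. So (ii) holds for all large $s$, and Lemma 3 applies. Moreover,
$$1-A(S)\le\frac{(Ee^{sU/2})^2}{Ee^{sU}}\le\frac4s\to0 .$$
The same bound holds for log-uniform volatility of spread $s$.

Conversely, suppose $A(S)$ can be arbitrarily close to one. Then (4) forces $\Gamma(H)=\int H$. So there are convex functions converging to $H$ in $L^1$, and a subsequence converges almost everywhere. Thus $H$ satisfies the convexity inequality for all triples of points in a set of full measure. Being continuous, it is convex. ∎

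**Proof of Proposition 1:** Let $S\ge s_0$, where $0<s_0\le1$. Choose $K$ so that $Ks_0$ exceeds $|Q_\epsilon|$ and $|Q_{S\epsilon}|$ on $\mathcal T$.

If $\Pr(\epsilon>K)>0$, replace the conditional law of $\epsilon$ on this event by the uniform law with left endpoint $K$ and the same mean. Do likewise below $-K$. The result is a bounded noise $\tilde\epsilon$, which has a density if $\epsilon$ does.

The distribution function and the function $x\mapsto E(\epsilon-x)_+$ are unchanged on $(-K,K)$. Conditioning on $S$ shows that the corresponding functions for $S\epsilon$ are unchanged on $(-Ks_0,Ks_0)$. By the equality case of (7), both $L_\epsilon$ and $L_{S\epsilon}$ are unchanged on $\mathcal T$. ∎

**Proof of Proposition 2:** We use the quantile characterization of the increasing convex order (Shaked and Shanthikumar, 2007, Section 4.A). Let $u$ and $v$ be nonnegative, nondecreasing and integrable on $(\tau_1,1)$, with $\int_\tau^1u\le\int_\tau^1v$ for all $\tau\ge\tau_1$. Then $\int_{\tau_1}^1\psi(u)\le\int_{\tau_1}^1\psi(v)$ for every nondecreasing convex $\psi$.

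(a) We may assume that $h=\limsup_{\tau\to1}H_{S,\epsilon}(\tau)<1$. For any $c>1/(1-h)$, there is $\tau_1\in(F(0),1)$ with $L_{S\epsilon}\le cL_\epsilon$ on $[\tau_1,1]$. Writing $\epsilon=Q_\epsilon(U)$, we have
$$ES^r\int_{\tau_1}^1Q_\epsilon^r=E[(S\epsilon)_+^r;\,U>\tau_1]\le\int_{\tau_1}^1Q_{S\epsilon}^r\le c^r\int_{\tau_1}^1Q_\epsilon^r .$$
The last integral is positive and finite, so $\|S\|_r\le c$. Letting $c\downarrow1/(1-h)$ gives $h\ge h_r$.

(b) The hypothesis implies that $n=\|S\|_r$ is finite. It also implies that $cL_\epsilon\le L_{S\epsilon}$ on $[\tau_1,1]$ for some $c>n$ and some $\tau_1\in(F(0),1)$.

Let $\psi_K(y)=y^r$ on $[0,K]$, continued beyond $K$ by its tangent line. Put $I_K=E\psi_K(n\epsilon_+)$, which is finite. The function $z\mapsto\psi_K(z^{1/r})$ is concave, so Jensen's inequality gives $E\psi_K(S\epsilon_+)\le I_K$. Since $\psi_K$ is convex and vanishes at zero,
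$$\frac cn\,I_K\le E\psi_K(c\epsilon_+)\le(cQ_\epsilon(\tau_1))^r+\int_{\tau_1}^1\psi_K(Q_{S\epsilon})\le(cQ_\epsilon(\tau_1))^r+I_K .$$
Thus $I_K$ is bounded in $K$. Monotone convergence gives $E\epsilon_+^r<\infty$. ∎

**Proof of Theorem 6:** Suppose $E\epsilon^2<\infty$ and $H_{S,\epsilon}=\delta k$. Proposition 2(a), applied at both ends, gives $\|S\|_2\le1/(1-\delta k_*)$. Hence $\operatorname{sd}(S)\le\bar v_\delta$. By (3), $\operatorname{sd}(S)\ge E|S-1|\ge c\delta$, where $c=2\max_\tau\min(\tau,1-\tau)k(\tau)$.

For the other inclusion, take $\eta$ from Theorem 2 and put $C=2/\eta$. For small $\delta$ we have $C\delta<\bar v_\delta\le\eta$. Given $v\in[C\delta,\bar v_\delta)$, let $S$ be lognormal with $\operatorname{sd}(S)=v$. Its spread $s=\sqrt{\log(1+v^2)}$ lies in $[v/2,v]\subset[\delta/\eta,\eta]$. Theorem 2 therefore provides a noise with $H_{S,\epsilon}=\delta k$.

Since $v<\bar v_\delta$, we have $1-1/\|S\|_2<\delta k_*$. Proposition 2(b), applied at both ends, shows that $E\epsilon^2<\infty$. Hence $v\in\mathcal V_\delta$. ∎
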